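# Pseudo-compactness for nonmonotonic inference operations: impossibility and uniqueness

Claude

*Autonomous unpublished manuscript*

## Abstract

A compact monotonic consequence operation is determined by its values on finite sets. Freund and Lehmann asked whether some reasonable notion of *pseudo-compactness* plays the same role for nonmonotonic inference operations. We answer this question for each of their five families, over classical propositional languages, with extensions required to stay in the family. We take "reasonable" to mean two things: the notion is preserved when variables are renamed or forgotten, and a formula inferred from every finite set is inferred from every set.

For cumulative and for strongly cumulative operations there is no such notion. For deductive and for rational operations there is exactly one, and it yields the canonical extension. For distributive operations there is exactly one if only countable languages are admitted, and more than one otherwise. We also derive the Limit Postulate of multiple belief revision from language independence.

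## 1 Introduction

A logic may be presented by saying what follows from finite sets of assumptions, or what follows from arbitrary ones. For monotonic logics, compactness reconciles the two presentations: each finitary consequence operation has exactly one compact extension. Nonmonotonic logic has been developed in both styles, the finitary one in [8, 9] and the infinitary one in [10]. There, compactness no longer singles out an extension.

Freund and Lehmann [3] compared the two styles for five families: the cumulative, strongly cumulative, distributive, deductive and rational operations. Over classical logic, they showed that a finitary member of each family extends to an infinitary member, in general in several ways. They described two constructions, Makinson's smallest extension and a *canonical* extension. In their introduction they left open whether a reasonable notion of pseudo-compactness restores uniqueness.

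The closest later work is that of Kaluzhny and Lehmann [7]. They showed that a finitary deductive operation has a unique deductive extension that is compact and co-compact in their sense, and that it is the canonical one. Freund [2] studied supracompact operations. Herre [5] compared several forms of compactness and showed that propositional minimal-model reasoning can be recovered from its finitary part. Schlechta [12] showed that the simple formula giving the canonical extension of a distributive operation need not preserve cumulativity in general. In belief revision, the same formula was adopted as an additional axiom, the Limit Postulate [13, 14]; see also [11].

To our knowledge, two questions have remained open. Is there a notion of pseudo-compactness for the cumulative families? And where there is one, is it forced, or is it one convention among many?

These questions need a criterion, since any choice of one extension for each finitary operation gives uniqueness trivially. We use two requirements, both met by compactness in the monotonic case.

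- **Language Independence.** A pseudo-compact operation remains so when its variables are renamed, or when it is restricted to some of them.
- **Persistence.** If a pseudo-compact operation infers a formula from every finite set, it infers it from every set.

The first is a weak relative of the representation independence studied in [4, 6]. The second is much weaker than the co-compactness of [7], and holds automatically for distributive operations. Definition 3.3 gives the precise formulation.

**Main Theorem.** *Let $\kappa$ be an infinite cardinal, and consider the classical propositional languages with at most $\kappa$ variables.*

1. *There is no notion of pseudo-compactness for the cumulative operations, and none for the strongly cumulative operations.*
2. *For the distributive operations there is exactly one if $\kappa=\aleph_0$, and there are at least two if $\kappa>\aleph_0$. All of them agree with the canonical extension on countable sets of assumptions.*
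3. *For the deductive operations there is exactly one, and for the rational operations there is exactly one. In both cases it consists of the canonical extensions.*

The requirements do not say how the conclusions of a given set relate to those of its own finite subsets. Nevertheless they determine this relation completely in part 3, and in part 2 for countable sets. Part 1 shows that no modification of the two constructions of [3] can meet them for all cumulative operations.

The uniqueness proofs add variables to the language. One new variable can be made to stand for an infinite conjunction, and this forces every canonical conclusion. To exclude further conclusions, our main tool is to duplicate a variable so that each copy behaves as the original did, while the unwanted conclusion cannot hold for both copies.

## 2 Plan of this paper

Section 3 gives the definitions and the results we quote. It also tests our criterion on monotonic operations, for which it singles out ordinary compactness.

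The families are then treated from the largest to the smallest. Section 4 proves part 1 of the Main Theorem, Section 5 proves part 2, and Sections 6 and 7 prove part 3. Section 8 deals with consistency preserving operations and belief revision. Section 9 concludes. A lemma on rational operations, needed only in Section 5.4, is proved in the Appendix.

## 3 Background

### 3.1 Inference operations

An infinite cardinal $\kappa$ is fixed. A *language* $L$ is the classical propositional calculus, with constants $\top$ and $\bot$, on a finite or infinite set of at most $\kappa$ variables. A *world* is a truth assignment, and $Cn$ is classical consequence.

We write $A\subseteq_f X$ when $A$ is a finite subset of $X$, and $\chi_A$ for the conjunction of $A$. We put $X\vee Y=\{x\vee y\mid x\in X,\ y\in Y\}$, so that $Cn(X\vee Y)=Cn(X)\cap Cn(Y)$. Commas in arguments denote unions, and a formula is identified with its singleton.

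An *inference operation* is a map $C:2^L\to 2^L$ such that $X\subseteq C(X)=Cn(C(X))$ and $C(X)$ depends only on $Cn(X)$. It is

- *cumulative* if $Y\subseteq C(X)$ implies $C(X,Y)=C(X)$;
- *strongly cumulative* if, whenever $X_i\subseteq C(X_{i+1})$ for all $i$ modulo $n$, all the $C(X_i)$ are equal;
- *distributive* if it is cumulative and $C(Z,X)\cap C(Z,Y)\subseteq C(Z,X\vee Y)$;
- *deductive* if it is cumulative and $C(X,Y)\subseteq Cn(X,C(Y))$;
- *rational* if it is deductive and $C(X)\subseteq C(X,Y)$ whenever $Y$ is consistent with $C(X)$;
- *monotonic* if it is cumulative and $C(X)\subseteq C(X,Y)$ always.

It is *compact* if each $a\in C(X)$ lies in $C(A)$ for some $A\subseteq_f X$. *Finitary* operations $F$ are defined on finite sets only, and their families are defined by the same conditions for finite sets.

Following [3], we write $X\preceq Y$ when $X\subseteq C(X\vee Y)$. Thus

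$$a\in C(X)\quad\text{iff}\quad X\cup\{a\}\preceq X\cup\{\neg a\}.\tag{1}$$

For a finitary operation $F$ we put

$$C_F(X)=\{a\mid \exists A\subseteq_f X\ \ \forall B\subseteq_f Cn(X):\ a\in F(A,B)\}.\tag{2}$$

**Theorem 3.1** ([3, Sections 4–8]).

1. *Rational implies deductive, which implies distributive, which implies strongly cumulative, which implies cumulative. The finitary distributive and the finitary deductive operations coincide, and are the preferential relations of [8]. The finitary rational operations are the rational relations of [9].*
2. *If $C$ is cumulative, $X\subseteq C(Y)$ and $Y\subseteq C(X)$, then $C(X)=C(Y)$.*
3. *If $C$ is distributive, then $\preceq$ is transitive, and $X\subseteq C(Y)$ implies $X\preceq Y$.*
4. *If $F$ is finitary and distributive, then $C_F$ is a deductive extension of $F$, its canonical extension. It is rational if $F$ is.*

By part 4, part 3 and the next lemma apply to finitary distributive operations as well.

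**Lemma 3.2.** *If $C$ is distributive and $C(\neg k)=L$, then $k\in C(X)$ for every $X$.*

**Proof.** By cumulativity $C(X,\neg k)=L$. Hence $k\in C(X,k)\cap C(X,\neg k)\subseteq C(X)$. ∎

### 3.2 Notions of pseudo-compactness

Let $\sigma:L\to L'$ be a substitution and $C$ an operation on $L'$, finitary or not. Its *pull-back* is the operation on $L$ given by

$$C^\sigma(X)=\{a\mid \sigma a\in C(\sigma X)\}.$$

A *renaming* is a substitution that maps variables injectively to variables. The pull-back along an inclusion of languages is called the *restriction*. A formula is *persistent* for an operation if it is inferred from every finite set.

**Definition 3.3.** A *notion of pseudo-compactness* for one of the families above is a class $\mathcal P$ of infinitary members of the family that satisfies the following.

- (Unique Extension) Every finitary member of the family, on any language, has exactly one extension in $\mathcal P$.
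- (Language Independence) $\mathcal P$ is closed under pull-backs along renamings.
- (Persistence) If $k$ is persistent for $C\in\mathcal P$, then $k\in C(X)$ for all $X$.

A *uniform extension* on a class of finitary operations assigns to each member $F$ an inference operation $F^*$ extending it, in such a way that

$$(F^\rho)^*=(F^*)^\rho\quad\text{for every renaming }\rho.\tag{3}$$

A notion $\mathcal P$ gives a uniform extension, because both sides of (3) are members of $\mathcal P$ that extend $F^\rho$. Conversely, the range of a uniform extension satisfies the first two requirements. By Lemma 3.2, distributive operations always satisfy the third. So, for the distributive, deductive and rational families, notions of pseudo-compactness correspond exactly to uniform extensions with values in the family.

Each finitary family is defined by rules from [8, 9]. An instance of such a rule is a Boolean combination of finitely many statements $d\in F(c)$, and substitutions map instances to instances. Each finitary family is therefore closed under pull-backs. It is also closed under *limits along ultrafilters*, where $d\in F(c)$ holds in the limit iff it holds for almost all indices.

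The next lemma gives a reason for requiring Persistence.

**Lemma 3.4.** *Suppose a uniform extension on one of the finitary families satisfies (3) for all substitutions. If $k$ is satisfiable and persistent for $F$, then $k\in F^*(X)$ for all $X$.*

**Proof.** Choose a world $w$ satisfying $k$. For a variable $p$, let $p^w$ be the constant denoting its value in $w$, and put $\tau p=(k\wedge p)\vee(\neg k\wedge p^w)$. Then $\tau k$ is a tautology, and $k$ implies $a\leftrightarrow\tau a$ for every $a$. By cumulativity,

$$F(\tau A)=F(\tau A,k)=F(A,k)=F(A).$$

This theory contains $k$, so $F^\tau=F$. Hence $F^*=(F^*)^\tau$, and the latter infers $k$ from every set. ∎

### 3.3 Naming an infinite set

The following is a variant of the usual ultraproduct argument.

**Lemma 3.5.** *Let $F$ be a finitary operation on $L$ in one of the families, and let $X\subseteq L$. Fix an ultrafilter on the set of finite subsets of $X$ that contains $\{A\mid B\subseteq A\}$ for each $B\subseteq_f X$. Let $u$ be a new variable. On the enlarged language there is a finitary operation $F'$ of the same family such that*

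$$d(u)\in F'(c(u))\quad\text{iff}\quad d(\chi_A)\in F(c(\chi_A))\text{ for almost all }A.$$

*In particular, $F'$ restricts to $F$, and $X\subseteq F'(u)$.*

**Proof.** Take the limit of the pull-backs of $F$ along the substitutions $u\mapsto\chi_A$. Each $x\in X$ belongs to almost all $A$, so $x\in F'(u)$. ∎

**Theorem 3.6.** *Compactness is the only notion of pseudo-compactness for the monotonic operations.*

**Proof.** The compact monotonic operations clearly satisfy Definition 3.3. Let $*$ come from any notion, let $a\in F^*(X)$, and take $F'$ from Lemma 3.5. By (3), monotonicity and cumulativity,

$$a\in F'^*(X)\subseteq F'^*(X,u)=F'(u).$$

Thus $a\in F(A)$ for some $A\subseteq_f X$, and $F^*$ is the compact extension of $F$. ∎

### 3.4 Structures

A *structure* $M$ is a set of states with a preorder $\le$, each state being labelled by a world. It is *total* if any two states are comparable. A state $t$ is *good* for $(c,d)$ if it satisfies $c$, and every $s\le t$ that satisfies $c$ satisfies $d$. We put $d\in F_M(c)$ iff every state $s$ satisfying $c$ has a state $t\le s$ that is good for $(c,d)$. For finite $A$ we put $F_M(A)=F_M(\chi_A)$.

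This is the usual semantics of conditionals without a limit assumption. The operation $F_M$ is distributive, and it is rational if $M$ is total [1].

A state is *minimal for $c$* if it satisfies $c$ and no state strictly below it does. Such a state satisfies $F_M(c)$. The structure is *smooth* if, for every formula $c$, every state satisfying $c$ is $\ge$ some state minimal for $c$. In that case $F_M(c)$ consists of the formulas true in all states minimal for $c$.

**Theorem 3.7** ([8, 9]). *Every finitary distributive operation is $F_M$ for a smooth, partially ordered $M$. Every finitary rational operation is $F_M$ for a smooth, total $M$.*

Three facts are immediate from the definition:

- Forgetting variables in $M$ gives a structure that defines the restriction of $F_M$.
- A disjoint union of structures defines the intersection of their operations.
- A formula true in all states is persistent for $F_M$.

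By Lemma 3.2, a distributive extension of $F_M$ therefore infers, from every set, each formula that is true in all states. We shall use this often.

**Lemma 3.8.** *Let $M_0$ be a substructure of $M$. Suppose that, for every state $s$ of $M$ and every finite set of variables, some state $s'\le s$ of $M_0$ agrees with $s$ on those variables. Then $F_{M_0}=F_M$.*

**Proof.** Fix $c,d$ and choose the states $s'$ for their variables. A state of $M_0$ is good in $M_0$ iff it is good in $M$, because a counterexample $s$ below it may be replaced by $s'$.

Let $d\in F_M(c)$, and let $s\in M_0$ satisfy $c$. If $t\le s$ is good in $M$, then $t'\le s$ is good in $M_0$. Conversely, let $d\in F_{M_0}(c)$, and let $s\in M$ satisfy $c$. A state below $s'$ that is good in $M_0$ lies below $s$ and is good in $M$. ∎

## 4 Cumulative and strongly cumulative operations

### 4.1 Two towers

A *tower* is a well-ordered sequence of non-empty sets of worlds. A set of formulas *holds in* one of them if it is true in each of its worlds. Let $F(A)$ be the set of formulas that hold in the first member in which $A$ holds, and $L$ if there is no such member. This operation is strongly cumulative: if $A_i\subseteq F(A_{i+1})$ around a cycle, all the $A_i$ have the same first member, or none has one.

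Take the variables $p_0,p_1,\dots$ and $q_0,q_1,r$. For $n\le\omega$, the worlds of $W_n$ make $p_i$ true iff $i\le n$, and $r$ true iff $n=\omega$. The set $W_n$ consists of all such worlds allowed by the following table.

| $n$ | $q_0$ | $q_1$ |
|---|---|---|
| $0$ | true | true |
| odd | arbitrary | true |
| finite, even and positive | true | arbitrary |
| $\omega$ | arbitrary | arbitrary |

The *short tower* is $W_0,W_1,\dots,W_\omega$. The *long tower*, needed in Section 8, continues it by singletons. The first of these, $W_{\omega+1}$, contains the world in which all variables are true. The others are chosen so that every satisfiable formula holds in one of them.

Let $X=\{p_0,p_1,\dots\}$. For $j=0,1$, let $X_j=\{p_{2i+j}\mid i<\omega\}$, and let $L_j$ be the language on the variables $X_j\cup\{q_j\}$. In the next two lemmas, $F$ is defined by either tower.

**Lemma 4.1.** *If $A\subseteq_f L_j$ holds in some $W_n$ with $n\le\omega$, then $q_j\in F(A)$.*

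**Proof.** Let $n$ be least. If $A$ holds in $W_\omega$, it holds in $W_m$ for all large finite $m$, since it contains finitely many variables and does not contain $r$. So $n$ is finite.

Suppose $n>0$ and $n\not\equiv j\pmod 2$. Then $p_n\notin L_j$, and $q_j$ is arbitrary in $W_n$. Every world of $W_{n-1}$ therefore agrees on $L_j$ with a world of $W_n$. So $A$ holds in $W_{n-1}$, contrary to the choice of $n$. Thus $n=0$ or $n\equiv j\pmod 2$, and $q_j$ holds in $W_n$. ∎

**Lemma 4.2.** *No cumulative extension $C$ of $F$ satisfies $X\cup\{q_j\}\subseteq C(X_j)$ for both $j=0$ and $j=1$.*

**Proof.** Suppose $C$ does. By cumulativity $C(X_0)=C(X)=C(X_1)$. Hence $C(X)$ contains $c=p_1\wedge q_0\wedge q_1$.

This formula holds in no $W_n$ with $n\le\omega$. So $F(c)$ is $L$ for the short tower, and the theory of $W_{\omega+1}$ for the long one. In both cases $X\cup\{r\}\subseteq F(c)$. By Theorem 3.1(2), $C(X)=F(c)$, and so $r\in C(X)$.

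Now $F(r)$ is the theory of $W_\omega$, which includes $X$. By Theorem 3.1(2) again, $C(X)=F(r)$. But $q_0\in C(X)$ and $q_0\notin F(r)$. ∎

### 4.2 The impossibility theorem

**Theorem 4.3.** *There is no notion of pseudo-compactness for the cumulative operations, and none for the strongly cumulative operations.*

**Proof.** Suppose there is one. Let $F$ be defined by the short tower, and let $C$ be its pseudo-compact extension. By Lemma 4.1, $q_j$ is persistent for the restriction of $C$ to $L_j$. This restriction is pseudo-compact, so $q_j\in C(X_j)$.

Every formula $p_{i+1}\to p_i$ is persistent for $C$, and hence belongs to $C(X_j)$. Therefore $X\subseteq C(X_j)$. This contradicts Lemma 4.2. ∎

The canonical extension of cumulative operations defined in [3, Section 4.3] is cumulative, and each step of its construction preserves Persistence. Theorem 4.3 thus shows that it is not language independent.

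One might give up the cumulativity of the extension and ask only for some strengthening of compactness. Compactness itself is preserved by pull-backs along all substitutions, and no strengthening with this property will do.

**Corollary 4.4.** *No class of compact inference operations that is closed under pull-backs along all substitutions contains exactly one extension of each finitary strongly cumulative operation.*

**Proof.** Such a class gives a uniform extension to which Lemma 3.4 applies. Let $F$ be defined by the short tower. Define $\sigma_j$ on $L_j$ by $\sigma_jp_n=p_0\wedge\dots\wedge p_n$ and $\sigma_jq_j=q_j$.

In every world of the tower, $\sigma_jp_n$ has the value of $p_n$. So $F^{\sigma_j}$ is the restriction of $F$ to $L_j$, for which $q_j$ is persistent. By Lemma 3.4, $q_j\in F^*(\sigma_jX_j)$. Since $\sigma_jX_j$ is logically equivalent to $X$, we get $c=p_1\wedge q_0\wedge q_1\in F^*(X)$.

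For $A\subseteq_f X$, however, $F(A)$ is the theory of some $W_n$, and does not contain $c$. So $F^*$ is not compact. ∎

## 5 Distributive operations

### 5.1 The canonical extension is the smallest uniform one

Formula (2) quantifies over all consequences of $X$, including those that contain variables foreign to $X$. For distributive operations these can be dispensed with.

**Lemma 5.1.** *Let $F$ be finitary and distributive. Then $a\in C_F(X)$ iff there is $A\subseteq_f X$ such that*

$$\chi_B\wedge a\ \preceq\ \chi_A\wedge\neg a\quad\text{for every }B\subseteq_f X.$$

*Consequently, on the finitary distributive operations, $F\mapsto C_F$ satisfies (3) for all substitutions.*

**Proof.** Let $A$ witness $a\in C_F(X)$ in (2), and let $B\subseteq_f X$. The formula

$$c=(\chi_{A\cup B}\wedge a)\vee(\chi_A\wedge\neg a)$$

follows from $X$ and implies $\chi_A$. So $a\in F(A,c)=F(c)$. Hence $\chi_B\wedge a\preceq\chi_{A\cup B}\wedge a\preceq\chi_A\wedge\neg a$.

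Conversely, let $A$ be as in the statement, let $D\subseteq_f Cn(X)$, and put $d=\chi_{A\cup D}$. Choose $B\subseteq_f X$ implying $d$. Then

$$d\wedge a\ \preceq\ \chi_B\wedge a\ \preceq\ \chi_A\wedge\neg a\ \preceq\ d\wedge\neg a,$$

so $a\in F(A,D)$ by (1).

The last claim follows because the finite subsets of $\sigma X$ are the images of the finite subsets of $X$. ∎

Together with Theorem 3.1(4), this gives a notion of pseudo-compactness for each of the distributive, deductive and rational families.

In the rest of Section 5.1 and in Section 5.2, $*$ is a uniform extension with distributive values. Its domain is either the finitary distributive operations or the finitary rational operations.

**Lemma 5.2.** *For the relation $\preceq$ of $F^*$, any set $X$ and any formula $c$:*

1. *if $A\preceq c$ for every $A\subseteq_f X$, then $X\preceq c$;*
2. *if $c\preceq X$, then $c\preceq A$ for some $A\subseteq_f X$.*

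**Proof.** Take $F'$ and $u$ from Lemma 3.5. By (3), we may compute $\preceq$ in $F'^*$. Since $X\subseteq F'(u)$, we have $X\preceq u$.

In case 1, the definition of $F'$ gives $u\preceq c$, and so $X\preceq c$. In case 2, transitivity gives $c\preceq u$, and so $c\preceq\chi_A$ for almost all $A$. ∎

**Theorem 5.3.** *$C_F(X)\subseteq F^*(X)$ for every $F$ in the domain of $*$ and every $X$.*

**Proof.** Let $a\in C_F(X)$, with $A$ as in Lemma 5.1. Every finite subset of $X\cup\{a\}$ follows from some $\chi_B\wedge a$ with $B\subseteq_f X$, and is therefore $\preceq\chi_A\wedge\neg a$. By Lemma 5.2(1),

$$X\cup\{a\}\ \preceq\ \chi_A\wedge\neg a\ \preceq\ X\cup\{\neg a\}.$$

We conclude by (1). ∎

### 5.2 Doubling a variable

The opposite inclusion rests on the following lemma.

**Lemma 5.4.** *Let $M$ be a structure, total if $*$ is defined on the rational operations only. Let $T$ be a set of variables, let $t_0\in T$, and let $b,r$ be two further variables. Suppose that*

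1. *comparable states agree on $r$;*
2. *every finite subset of $T\cup\{r\}$ is satisfied by some state;*
3. *for every state $s$ satisfying $t_0$ and every $A\subseteq_f T$, some state $s'\le s$ satisfies $b$ and agrees with $s$ on the variables of $A$.*

*Then $\neg r\vee\neg b\notin F_M^*(\neg r\vee T)$.*

**Proof.** By (3) we may assume that $M$ has no variables other than $b$, $r$ and those of $T$.

We build a structure $M'$ in which $b$ is replaced by two variables $b_0,b_1$. Its states are the pairs $(s,j)$ with $s\in M$ and $j\in\{0,1\}$. They are compared by their first coordinates, so $M'$ is total if $M$ is. In the state $(s,j)$:

- $r$ and the variables of $T$ have the values they have in $s$;
- $b_j$ has the value of $b$ in $s$;
- $b_{1-j}$ has the value of $b\vee t_0$ in $s$.

Fix $j$. Forget $b_{1-j}$ and rename $b_j$ as $b$. We claim that the resulting structure defines $F_M$. Its states $(s,j)$ form a copy of $M$, and we apply Lemma 3.8 to this copy. Consider a state $(s,1-j)$. If $s$ does not satisfy $t_0$, it has the same label as $(s,j)$. If $s$ satisfies $t_0$, then, given $A\subseteq_f T$, take $s'$ from condition 3. The state $(s',j)$ lies below $(s,1-j)$ and agrees with it on $b$, on $A$ and, by condition 1, on $r$. The claim follows.

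Suppose now that $\neg r\vee\neg b\in F_M^*(\neg r\vee T)$, and put $C'=F_{M'}^*$. By the claim and (3), the theory $C'(\neg r\vee T)$ contains both $\neg r\vee\neg b_0$ and $\neg r\vee\neg b_1$. It contains $\neg r\vee t_0$, which is an assumption. It also contains $t_0\to b_0\vee b_1$, which is true in all states of $M'$. Hence it contains $\neg r$, that is, $\neg r\preceq T$.

By Lemma 5.2(2), $\neg r\in F_{M'}(\neg r\vee\chi_A)$ for some $A\subseteq_f T$. But by condition 2 some state of $M'$ satisfies $r\wedge\chi_A$, and by condition 1 no state below it satisfies $\neg r$. This is a contradiction. ∎

### 5.3 Countable sets of assumptions

We shall use the following consequence of (2) three times.

> (†) If $a\notin C_F(X)$, then every $e\in Cn(X)$ is implied by some $c\in Cn(X)$ with $a\notin F(c)$.

Indeed, take $A\subseteq_f X$ implying $e$, then $B\subseteq_f Cn(X)$ with $a\notin F(A,B)$, and put $c=\chi_{A\cup B}$.

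**Theorem 5.5.** *Let $*$ be a uniform extension on the finitary distributive operations, with distributive values. Then $F^*(X)=C_F(X)$ for every countable $X$. In particular, if $\kappa=\aleph_0$, there is exactly one notion of pseudo-compactness for the distributive operations.*

**Proof.** The finite case is trivial, so let $X=\{x_0,x_1,\dots\}$. In view of Theorem 5.3, suppose that $a\in F^*(X)$ and $a\notin C_F(X)$.

By (†), choose $c_n\in Cn(X)$ such that $c_{n+1}$ implies $c_n\wedge x_n$ and $a\notin F(c_n)$. Let $M$ be a smooth, partially ordered structure defining $F$. Choose a state $s_n$ that is minimal for $c_n$ and satisfies $\neg a$. Let $D_n$ be a copy of the substructure $\{s\mid s\le s_n\}$. From now on, $s_n$ denotes the top of $D_n$. It is the only state of $D_n$ that satisfies $c_n$.

Let $N$ be the ordinal sum of the $D_n$, in which all of $D_m$ lies below all of $D_n$ when $m<n$. We check that $F(c)\subseteq F_N(c)$ for every formula $c$. Let $s\in N$ satisfy $c$, and let $m$ be least such that some state of $D_m$ satisfies $c$. There is such a state $s'\le s$. By the smoothness of $M$, some $t\le s'$ in $D_m$ is a copy of a state minimal for $c$ in $M$. Then $t$ satisfies $F(c)$, and no other state of $N$ below $t$ satisfies $c$. So $t$ is good for $(c,d)$ whenever $d\in F(c)$.

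The disjoint union of $M$ and $N$ therefore defines $F$. We expand it to a structure $M'$ by new variables:

- $r$ is true exactly in the states of $N$;
- $b$ is true exactly in the states $s_0,s_1,\dots$;
- $t_n$ is true exactly in the states $s\ge s_n$.

Put $T=\{t_0,t_1,\dots\}$ and $C'=F_{M'}^*$. By (3), $a\in C'(X)$.

Conditions 1 and 2 of Lemma 5.4 are clear. For condition 3, let $s\in D_m$ satisfy $t_0$. Take $s'=s$ if $s=s_m$. Otherwise $m\ge1$, and we take $s'=s_{m-1}$.

The following formulas are true in all states of $M'$:

$$r\wedge c_n\wedge a\ \to\ t_n\wedge\neg b,\qquad\qquad t_n\wedge b\ \to\ c_n\wedge\neg a.$$

For the first, a state of $D_m$ satisfying $c_n\wedge a$ differs from $s_m$. So it satisfies neither $b$ nor $c_m$. The latter forces $m>n$, and the state satisfies $t_n$. For the second, a state satisfying $t_n\wedge b$ is $s_m$ for some $m\ge n$.

Let $Z=\neg r\vee(T\cup\{\neg b\})$. The formulas of the first kind give $Z\subseteq C'(X,a)$. Those of the second kind give $X\cup\{\neg a\}\subseteq C'(T,b)$. By Theorem 3.1(3) and (1),

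$$Z\ \preceq\ X\cup\{a\}\ \preceq\ X\cup\{\neg a\}\ \preceq\ T\cup\{b\}.$$

Since $Z\vee(T\cup\{b\})$ is logically equivalent to $\neg r\vee T$, we obtain $Z\subseteq C'(\neg r\vee T)$. As $\neg r\vee\neg b\in Z$, this contradicts Lemma 5.4. ∎

There are distributive operations on countable languages that are not deductive [3, Section 7.5]. By Theorem 5.5, none of them is produced by a uniform extension of this kind.

### 5.4 Uncountable languages

For finitary operations, $F\subseteq G$ means that $F(A)\subseteq G(A)$ for all $A$.

**Theorem 5.6.** *If $\kappa>\aleph_0$, there are at least two notions of pseudo-compactness for the distributive operations.*

**Proof.** For a finitary distributive $F$, put

$$R_F(X)=\bigcap\{C_G(X)\mid G\text{ finitary and rational},\ F\subseteq G\}.$$

An intersection of distributive operations is distributive. Every preferential relation is the intersection of the rational relations that include it [9], so $R_F$ extends $F$. By Lemma A.1, the rational operations including $F^\rho$ are exactly the pull-backs $G^\rho$ of those including $F$. With Lemma 5.1, this shows that $F\mapsto R_F$ is uniform. It remains to find $F$ with $R_F\ne C_F$.

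Take variables $a$ and $p_\alpha$ for $\alpha<\omega_1$. Let $M$ have states $s'_\beta<s_\beta$ for $\beta<\omega_1$, with no other strict comparisons, labelled as follows:

- in $s_\beta$, $a$ is false, and $p_\alpha$ is true iff $\alpha<\beta$;
- in $s'_\beta$, $a$ is true, and $p_\alpha$ is true iff $\alpha\ne\beta$.

Let $F=F_M$ and $X=\{p_\alpha\mid\alpha<\omega_1\}$. Given $A\subseteq_f X$, take $\beta$ above all its indices. Then $s_\beta$ is minimal for $(p_\beta\wedge a)\vee(\chi_A\wedge\neg a)$. By Lemma 5.1, $a\notin C_F(X)$.

We show that $a\in C_G(X)$ for every rational $G\supseteq F$. Take a smooth total structure for $G$. Let $\operatorname{rk}(c)$ be the level of the states minimal for $c$, with $\operatorname{rk}(c)=\infty$ if no state satisfies $c$. For incompatible formulas $c,d$, we have $c\preceq d$ in $G$ iff $\operatorname{rk}(c)<\operatorname{rk}(d)$ or $\operatorname{rk}(d)=\infty$.

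Write $y_\alpha=p_\alpha\wedge\neg a$ and, for finite $J\subseteq\omega_1$, $z_J=a\wedge\bigwedge_{\alpha\in J}p_\alpha$. Inspection of $M$ shows:

> (‡) If $e$ implies $\neg a$ and is true in no $s_\beta$ with $\beta\in J$, then $z_J\preceq e$ in $F$, and hence in $G$.

Suppose $a\notin C_G(X)$. By Lemma 5.1, for each $\alpha$ there is a finite $J(\alpha)$ such that

$$\operatorname{rk}(y_\alpha)\le\operatorname{rk}(z_{J(\alpha)})\quad\text{and}\quad\operatorname{rk}(y_\alpha)\ne\infty.$$

Choose $\alpha_0<\alpha_1<\cdots$ with $\alpha_{n+1}$ above every element of $J(\alpha_n)$, and let $\gamma<\omega_1$ be their supremum. By (‡),

$$\operatorname{rk}(y_{\alpha_n})\le\operatorname{rk}(z_{J(\alpha_n)})<\operatorname{rk}(y_{\alpha_{n+1}}).$$

Put $e_n=y_{\alpha_n}\wedge\neg p_{\alpha_{n+1}}$. Since $y_{\alpha_n}$ implies $e_n\vee y_{\alpha_{n+1}}$, it follows that $\operatorname{rk}(e_n)\le\operatorname{rk}(y_{\alpha_n})$. Also $\operatorname{rk}(y_{\alpha_n})\le\operatorname{rk}(y_\gamma)$, because $y_\gamma\to y_{\alpha_n}$ is persistent for $F$, and so for $G$.

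The formula $e_n$ is true in $s_\beta$ iff $\alpha_n<\beta\le\alpha_{n+1}$. The finite set $J(\gamma)$ misses one of these intervals. For the corresponding $n$, (‡) gives

$$\operatorname{rk}(z_{J(\gamma)})<\operatorname{rk}(e_n)\le\operatorname{rk}(y_\gamma)\le\operatorname{rk}(z_{J(\gamma)}),$$

which is absurd. Hence $a\in R_F(X)$. ∎

## 6 Deductive operations

The finitary deductive operations are the finitary distributive ones, but more is now asked of their extensions. This removes the dependence on cardinality.

**Theorem 6.1.** *If $*$ is a uniform extension on the finitary deductive operations, with deductive values, then $F^*=C_F$ for all $F$. Thus there is exactly one notion of pseudo-compactness for the deductive operations.*

**Proof.** In view of Theorem 5.3, suppose that $a\in F^*(X)$ and $a\notin C_F(X)$. By (†), choose for each $A\subseteq_f X$ a formula $c_A\in Cn(X)$ that implies $\chi_A$ and satisfies $a\notin F(c_A)$.

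Let $M$ be a smooth structure defining $F$. Let $M'$ be the disjoint union of copies $M_A$ of $M$, one for each $A\subseteq_f X$. Expand it by new variables $r_A$, where $r_A$ is true exactly in $M_A$. There are at most $\kappa$ of them. The operation $F_{M'}$ restricts to $F$, so $a\in C'(X)$ for $C'=F_{M'}^*$.

Put $Y=\{r_A\to c_A\mid A\subseteq_f X\}$. Since $Y\subseteq Cn(X)$, deductivity gives

$$C'(X)=C'(X,Y)\subseteq Cn(X,C'(Y)).$$

Hence $\chi_A\to a\in C'(Y)$ for some $A\subseteq_f X$. Since $r_A\to c_A$ belongs to $Y$, deductivity gives in turn

$$\chi_A\to a\ \in\ Cn\bigl(Y,\,F_{M'}(r_A\to c_A)\bigr).$$

Take a state $s$ of $M_A$ that is minimal for $c_A$ and satisfies $\neg a$. It satisfies $Y$, because every $r_B$ with $B\ne A$ is false in it. It is minimal for $r_A\to c_A$ in $M'$, so it satisfies $F_{M'}(r_A\to c_A)$. But it satisfies $\chi_A\wedge\neg a$, a contradiction. ∎

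Over classical propositional languages, the notion of Kaluzhny and Lehmann [7] is therefore the only language independent one for this family.

## 7 Rational operations

Disjoint unions do not preserve rationality, so the last proof is not available for an extension defined on rational operations only. We return to Lemma 5.4.

**Theorem 7.1.** *If $*$ is a uniform extension on the finitary rational operations, with deductive values, then $F^*=C_F$ for all $F$. Thus there is exactly one notion of pseudo-compactness for the rational operations.*

**Proof.** In view of Theorem 5.3, suppose that $a\in F^*(X)$ and $a\notin C_F(X)$. Choose the formulas $c_A$ as in the last proof. Let $M$ be a smooth total structure defining $F$, and let $s_A$ be a state that is minimal for $c_A$ and satisfies $\neg a$. By totality, $s_A\le s$ for every state $s$ satisfying $c_A$.

Expand $M$ to $M'$ by variables $t_A$, for $A\subseteq_f X$, where $t_A$ is true exactly in the states $s\ge s_A$. Let $U$ be the set of these variables and $C'=F_{M'}^*$. Each formula $c_A\to t_A$ is true in all states, so $U\subseteq C'(X)$. Therefore

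$$a\in C'(X)=C'(X,U)\subseteq Cn(X,C'(U)),$$

and $\chi_{A_0}\to a\in C'(U)$ for some $A_0\subseteq_f X$.

Expand $M'$ to $M''$ by a variable $b$, true exactly where $\chi_{A_0}\wedge\neg a$ is, and a variable $r$, true everywhere. For $C''=F_{M''}^*$ we have $\neg b\in C''(U)$.

Let $T=\{t_A\mid A\supseteq A_0\}$ and $t_0=t_{A_0}$. For every $A$ there is $B\supseteq A_0$ such that $\chi_B$ implies $c_A$. Then $s_A\le s_B$, so $t_B\to t_A$ is true in all states. Hence $U\subseteq C''(\neg r\vee T)$. As $\neg r\vee T\subseteq Cn(U)$, Theorem 3.1(2) gives

$$\neg b\in C''(U)=C''(\neg r\vee T).$$

This contradicts Lemma 5.4, whose conditions we now check. Condition 1 is trivial. Condition 2 holds because the greatest of finitely many states $s_A$ satisfies all the corresponding $t_A$. For condition 3, let $s$ satisfy $t_0$, and let a finite subset $T_0$ of $T$ be given. We may assume that $t_0\in T_0$. Among the states $s_A\le s$ with $t_A\in T_0$, take a greatest one. It agrees with $s$ on $T_0$, and it satisfies $b$ because $A\supseteq A_0$. ∎

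Independence of the variables cannot be strengthened to independence of the connectives.

**Example 7.2.** Take variables $a,p_0,p_1,\dots$ and states

$$(0,1)<(0,0)<(1,1)<(1,0)<\cdots.$$

In $(n,e)$, the variable $p_i$ is true iff $i\le n$, and $a$ is true iff $e=1$. Let $F$ be the rational operation defined by this structure, and $G$ the one defined by the states $(n,1)$ alone.

A formula built with $\wedge$ and $\vee$ only that is true in $(n,0)$ is true in $(n,1)$. So $F$ and $G$ agree on all such assumptions. Yet, for $X=\{p_0,p_1,\dots\}$, Lemma 5.1 gives $a\in C_G(X)$ and $a\notin C_F(X)$. The unique uniform extension thus cannot be computed inside the negation-free fragment.

## 8 Consistency preservation and belief revision

An operation is *consistency preserving* if it maps consistent sets to consistent sets. Our auxiliary operations usually lack this property. We show that the uniqueness results do not depend on that.

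**Theorem 8.1.** *Theorem 5.3 and the equalities in Theorems 5.5, 6.1 and 7.1 remain true when the domain of $*$ is cut down to its consistency preserving members.*

**Proof.** For a finitary distributive $F$, put $F^+(A)=F(A)$ if this set is consistent, and $F^+(A)=Cn(A)$ otherwise. A structure for $F^+$ is obtained from one for $F$ by adding a top level that carries all worlds. So $F^+$ is distributive, and rational if $F$ is. It is consistency preserving, and it equals $F$ if $F$ is consistency preserving. Moreover $(F^\rho)^+=(F^+)^\rho$ for renamings $\rho$.

We first recover Theorem 5.3, which uses only Lemma 5.2(1). That statement is trivial for inconsistent $X$, since $X$ is then equivalent to one of its finite subsets. If $X$ is consistent, so is $F'(u)$, and hence so is $F'(u\vee c)$. The operation $(F')^+$ thus agrees with $F'$ at $u$ and at $u\vee c$, and it restricts to $F$. It may replace $F'$ in the proof.

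Next we enlarge the domain of $*$. Let $F$ be any finitary member of the family, and let $H$ be the theory of its persistent formulas. Put

$$F^\circ(X)=(F^+)^*(X,H).$$

Adding a fixed set to the assumptions preserves distributivity and deductivity. By Lemma 3.2, $X$ is consistent with $H$ iff $F(A)$ is consistent for all $A\subseteq_f X$. This condition is invariant under renamings. If it fails, $F^\circ(X)=L$. If it holds, then $H\subseteq F(B)=F^+(B)$ for all $B\subseteq_f Cn(X)$. In that case

$$H\subseteq C_{F^+}(X)\subseteq(F^+)^*(X),$$

and so $F^\circ(X)=(F^+)^*(X)$.

This description shows that $\circ$ is a uniform extension on the whole family, and that it agrees with $*$ on consistency preserving operations. Apply Theorems 5.5, 6.1 and 7.1 to it. ∎

Let $K$ be a consistent belief set, and let $C(X)$ be the result of revising it by $X$. The AGM postulates, read for sets of formulas, say that $C$ is rational and consistency preserving and that $C(\emptyset)=K$. The Limit Postulate for revision [14] says that $C$ is obtained from its finitary part by (2).

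**Corollary 8.2.** *Over classical propositional languages, exactly one rule extends each AGM revision of a consistent belief set from formulas to arbitrary sets, preserves the postulates, and commutes with pull-backs along renamings. It is the rule given by the Limit Postulate.*

**Proof.** The rule (2) preserves rationality by Theorem 3.1(4), it clearly preserves consistency, and it is uniform by Lemma 5.1. Uniqueness follows from Theorems 7.1 and 8.1. ∎

For consistency preserving operations, Persistence is vacuous. The impossibility returns as soon as rational operations are required to have distributive extensions.

**Theorem 8.3.** *There is no uniform extension on the consistency preserving finitary strongly cumulative operations whose values are all cumulative, and distributive when the argument is rational.*

**Proof.** Suppose $*$ is one, and let $F$ be defined by the long tower. It is consistency preserving.

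By the proof of Lemma 4.1, the restriction of $F$ to $L_j$ is unchanged if we delete $W_\omega$ and the $W_n$ with $0<n<\omega$ and $n\not\equiv j\pmod 2$. Each remaining member determines a single world of $L_j$, so this restriction is rational. The restriction of $F$ to the language $L_p$ on the variables $p_i$ is rational as well, since every member determines a single world of $L_p$. By Theorem 8.1, Theorem 5.3 applies to these three restrictions.

Every finite $B\subseteq Cn(X_j)$ holds in $W_n$ for all large finite $n$. If $B\subseteq L_j$, then $q_j\in F(B)$ by Lemma 4.1. So the canonical extension on $L_j$ infers $q_j$ from $X_j$. If $B\subseteq L_p$, $p_m\in X_j$ and $i\le m$, then $p_i\in F(p_m,B)$. So the canonical extension on $L_p$ infers all of $X$ from $X_j$.

By (3), $X\cup\{q_j\}\subseteq F^*(X_j)$ for $j=0,1$. This contradicts Lemma 4.2. ∎

## 9 Conclusions and further work

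Over classical propositional logic, the relation between the finitary and the infinitary presentation depends sharply on the family. For deductive and rational operations, and for distributive ones on countable languages, language independence leaves exactly one passage from the first to the second, as it does for monotonic operations. For cumulative and strongly cumulative operations, any passage that stays in the family must either depend on the vocabulary or abandon a formula that every finite set supports.

Three questions remain. We have found the smallest uniform distributive extension on uncountable languages, but have not classified the others. We do not know which families between the strongly cumulative and the distributive operations admit a notion of pseudo-compactness. Finally, the existence theorem of [7] holds in every compact logic with an implication, whereas our uniqueness proofs use classical negation. Whether uniqueness holds over intuitionistic logic is open.

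## Appendix A. Lifting rational operations

The level-by-level construction below is of the kind used for rational closure in [9].

**Lemma A.1.** *Let $F'$ be a finitary distributive operation on $L'$, and let $F$ be its restriction to a sublanguage $L$. Every finitary rational $G\supseteq F$ is the restriction of a finitary rational $G'\supseteq F'$.*

**Proof.** Suppose first that $L'$ has finitely many variables, and identify formulas with their sets of worlds. Let $f'(B)$ be the set of worlds satisfying $F'(B)$, and define $f$ and $g$ likewise. Let $\pi$ restrict worlds of $L'$ to $L$, so that $f(B)=\pi f'(\pi^{-1}B)$. We have $g(B)\subseteq f(B)$. Deductivity gives $f'(U)\cap B\subseteq f'(B)$ whenever $B\subseteq U$.

By Theorem 3.7 and Lemma 3.8, $G$ is given by disjoint non-empty levels $S_1,\dots,S_m$ of worlds. That is, $g(B)$ is the intersection of $B$ with the first level it meets, and is empty if it meets none.

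We build the levels of $G'$ in stages $k=1,\dots,m$. Throughout, $U$ denotes the set of worlds of $L'$ not yet placed. At the start of stage $k$, all placed worlds lie in $P=\pi^{-1}(S_1\cup\dots\cup S_{k-1})$.

As long as $f'(U)\cap P$ is non-empty, place this set as the next level. When this stops, let $Q$ be the complement of $S_1\cup\dots\cup S_{k-1}$. We have $f'(U)\subseteq\pi^{-1}Q\subseteq U$, so $f'(U)=f'(\pi^{-1}Q)$ by cumulativity. Hence

$$S_k=g(Q)\subseteq f(Q)=\pi f'(U).$$

End the stage by placing $f'(U)\cap\pi^{-1}S_k$, which projects onto $S_k$.

The last level of stage $k$ projects onto $S_k$, and all earlier levels project into $S_1\cup\dots\cup S_{k-1}$. So $G'$ restricts to $G$. Next, consider the first level that meets a set $B$ of worlds of $L'$. When it was placed, we had $B\subseteq U$. Its intersection with $B$ is therefore included in $f'(U)\cap B\subseteq f'(B)$. So $G'\supseteq F'$.

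In general, apply the finite case to the restrictions of $F'$ and $G$ determined by each finite set $V$ of variables of $L'$. Take the limit along an ultrafilter containing $\{V\mid V_0\subseteq V\}$ for each finite $V_0$. Every instance of the required properties involves finitely many formulas and holds for all large enough $V$. It therefore holds in the limit. ∎
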